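# Generalization Error of Federated Support Vector Machines Without Stability Assumptions: A Second Round May Cancel the Gain of Averaging!

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the margin generalization error of Federated Support Vector Machines (FSVM), trained over $R$ rounds by $K$ clients with $n$ samples each. The bound of Sefidgaran, Chor, Zaidi and Wan requires local SGD to be a Lipschitz and nearly affine function of its initialization, and $K$ to be large. SGD on the hinge loss is discontinuous, so it does not meet these requirements. We prove a bound that needs none of them. For algorithms that do meet them, it is smaller than the earlier bound by a factor of order at least $\sqrt{\log(nK)}$. For the hinge loss it has one more term, which counts the SGD steps taken near the kink of the loss.

Our main technical result is a matching lower bound for hinge-loss SGD itself. Consider step size $\eta$, $e$ local epochs, batch size one, data radius $B$ and margin $\theta$. In an explicit range of parameters, the worst-case error is $\Theta(\eta B^2\theta^{-1}\sqrt{e/K})$ for $R\ge2$, whereas it is $\mathcal O(\eta B^2\theta^{-1}e/K)$ for $R=1$. In particular, at the usual step size, two rounds can remove the whole advantage over centralized learning.

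## 1. Introduction

In Federated Learning (FL), $K$ clients train models on their own data and a parameter server (PS) periodically averages these models (McMahan et al., 2017). Averaging limits the influence of each client, which can help generalization. For one communication round, Barnes et al. (2022) and Sefidgaran et al. (2022) obtained bounds that decay essentially as $1/K$. Centralized bounds for the pooled data decay as $1/\sqrt K$.

Sefidgaran et al. (2024, Theorem 4.1) extended this gain to FSVM with $R$ rounds. They bound the expected margin generalization error by

$$
\mathcal O\left(\frac{B}{\theta K\sqrt n}\sqrt{\log(nK)\sum_{r\in[R]}L_r}\right),\qquad L_r=\inf_{t\ge q^{R-r}}t^2\log\max\Big(\frac{K\theta}{Bt},2\Big).\tag{1}
$$

They make three assumptions. A round of local SGD must be $q$-Lipschitz in its initialization. It must have a first-order expansion with a quadratic remainder. Finally, $K$ must exceed a threshold depending on $R$. Kavian et al. (2026) treat Markovian data, again through a contraction factor. Stability analyses of local SGD (Lei et al., 2023; Sun et al., 2024) use smooth losses, and the bounds of Wang et al. (2025) are expressed through information measures.

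The loss that defines the SVM is not covered by (1). Two arbitrarily close models can lie on opposite sides of the kink of the hinge loss, so that SGD moves one and not the other. In general, then, no finite $q$ exists. We ask what replaces (1) for this algorithm, and whether the $1/K$ rate survives.

**Contributions.**

- We bound the generalization error for arbitrary, possibly discontinuous, local algorithms (Theorem 3.1). Under the Lipschitz assumption alone, the result improves (1) for every $q$, $K$ and $R$. A variant allows data to be reused across rounds.
- We deduce a bound for hinge-loss FSVM with no stability assumption and no condition on the data beyond boundedness (Theorem 4.1). It gives sufficient conditions for the $1/K$ rate.
- We prove that this bound is tight up to a constant in an explicit range of parameters (Theorem 4.2). In that range the worst-case error grows by a factor of order at least $\sqrt{K/e}$ from one round to two, and then keeps the same order.

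The upper bounds build on two known ideas. The first is uniform convergence on a small, distribution-dependent ball (Liu et al., 2017; Amir et al., 2022). The second is the approximate non-expansiveness of subgradient steps (Bassily et al., 2020; Lei and Ying, 2020). Amir et al. (2022) combined them for centralized full-batch gradient descent, and their bound contains a term of the form (6) below.

The lower bound borrows from Amir et al. (2021) the idea that nonsmoothness can amplify a small, sample-dependent perturbation. Their construction designs the loss function. Here the loss is fixed, only the data can be chosen, and the amplification must survive both random sampling and repeated averaging.

**Notations.** We write $[K]=\{1,\dots,K\}$, and $\mathfrak B_d(\nu)$ for the centered Euclidean ball of radius $\nu$ in $\mathbb R^d$. For a random vector, $\operatorname{Var}(W)=\mathbb E\|W-\mathbb EW\|^2$. The symbol $\lesssim$ hides an absolute constant. Throughout, $N=nK$.

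## 2. Formal problem setup

**Datasets.** A labeled example $(x,y)$ with $y\in\{-1,1\}$ matters only through $z=yx\in\mathfrak B_d(B)$. Client $k$ holds $n$ i.i.d. points from a distribution $\mu_k$, independently of the other clients. The distributions may differ. Each client splits its data into $R$ disjoint blocks of size $n_R=n/R$, one per round. We write $\mathbf S$ for all the data.

**Overall algorithm.** Models lie in $\mathcal W=\mathfrak B_d(1)$, and $\overline W^{(0)}$ is fixed. The block and the private randomness of client $k$ in round $r$ determine a map $\mathcal A_{k,r}:\mathcal W\to\mathcal W$. These random inputs are independent across pairs $(k,r)$. The PS computes

$$
\overline W^{(r)}=\overline{\mathcal A}_r\big(\overline W^{(r-1)}\big),\qquad \overline{\mathcal A}_r=\frac1K\sum_{k\in[K]}\mathcal A_{k,r}.
$$

**Generalization error.** Let $\ell_\theta(z,w)=\mathbf 1\{\langle z,w\rangle\le\theta\}$. For $\theta>0$, the margin generalization error is

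$$
\operatorname{gen}_\theta=\frac1K\sum_{k\in[K]}\mathbb E_{Z\sim\mu_k}\ell_0\big(Z,\overline W^{(R)}\big)-\frac1N\sum_{z\in\mathbf S}\ell_\theta\big(z,\overline W^{(R)}\big).
$$

**Example (hinge-loss FSVM).** In each round, a client makes $e$ passes over its block. Before each pass it reshuffles the block uniformly and cuts it into batches $\mathcal B_t$ of size $b$. Its update is

$$
w_t=\operatorname{Proj}_{\mathcal W}\Big((1-\eta\lambda)w_{t-1}+\frac\eta b\sum_{z\in\mathcal B_t}z\,\mathbf 1\{\langle z,w_{t-1}\rangle<1\}\Big),\tag{2}
$$

where $\lambda\ge0$ is a regularization parameter and $\eta\lambda\le1/2$. A client takes $\tau=en_R/b$ steps per round and $T=R\tau$ steps in total.

## 3. Generalization bounds for discontinuous Federated Learning algorithms

Fix $q\ge0$. For $r\ge2$, let $J_{k,r}(w)\ge0$ be determined by the same random input as $\mathcal A_{k,r}$ and satisfy

$$
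\|\mathcal A_{k,r}(w)-\mathcal A_{k,r}(w')\|^2\le q^2\|w-w'\|^2+J_{k,r}(w)\qquad\text{for all }w,w'\in\mathcal W.\tag{3}
$$

This is no restriction, since $J_{k,r}=4$ always works. The Lipschitz assumption behind (1) is the case $J_{k,r}=0$. Define

$$
\kappa_r^2=\frac1K\sum_k\mathbb E J_{k,r}\big(\overline W^{(r-1)}\big),\qquad \rho^2=\sum_{r=2}^Rq^{2(R-r)}\kappa_r^2,\qquad Q_R=\sum_{r=1}^Rq^{R-r},
$$

and let $s^2=\sup_{k,r,w}\operatorname{Var}(\mathcal A_{k,r}(w))\le1$.

**Theorem 3.1.** *For any local algorithms and any $K,R,n$:*

**(i)** *We have*

$$
\mathbb E[\operatorname{gen}_\theta]\le\frac{105B}{\theta\sqrt{nK}}\min\Big\{1,\ \frac{sQ_R}{\sqrt{KR}}+\rho\Big\}.\tag{4}
$$

**(ii)** *If the blocks of each client have fixed but possibly overlapping index sets, then (4) holds with $\sqrt K$ in place of $\sqrt{KR}$.*

When $J_{k,r}=0$, the bound (4) is at most $105BQ_R/(\theta K\sqrt{nR})$. Now $L_r\ge q^{2(R-r)}\log2$, and Cauchy–Schwarz gives $Q_R^2/R\le\sum_rq^{2(R-r)}$. So (4) improves (1) by a factor of order at least $\sqrt{\log(nK)}$, without its second and third assumptions. For a fixed $q\ne1$, it gains a further factor of order $\sqrt R$.

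**Proof outline:** The expected generalization error of a linear classifier is controlled by the standard deviation of its weight vector. We apply this fact to dyadic groups of rounds, conditionally on all other rounds. Inequality (3) gives a recursion for the conditional variance. The details are in Appendix B.1.

## 4. Federated Support Vector Machine with the hinge loss

### 4.1. Upper bound

Call a point $z\in\mathcal B_t$ *critical* if $|\langle z,w_{t-1}\rangle-1|\le\eta B^2$. Let $\nu_r\le\tau$ be the expected number of visits to critical points in round $r$, divided by $b$ and averaged over the clients. These visits can be counted during training.

**Theorem 4.1.** *For hinge-loss FSVM, let $q=(1-\eta\lambda)^\tau$ and $\bar s=\min\{1,2\eta B\sqrt\tau(1+\sqrt{e/b})\}$. For all distributions $\mu_1,\dots,\mu_K$,*

$$
\mathbb E[\operatorname{gen}_\theta]\le\frac{105B}{\theta\sqrt{nK}}\min\left\{1,\ \frac{\bar sQ_R}{\sqrt{KR}}+\eta B\sqrt{\sum_{r=2}^Rq^{2(R-r)}\nu_r}\right\}.\tag{5}
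$$

*In particular, if $e\le bK$, then*

$$
\mathbb E[\operatorname{gen}_\theta]\le525\,\frac{\eta B^2}{\theta}\sqrt{\frac{e}{bK}}.\tag{6}
$$

The proof is in Appendix B.2. The theorem gives the $1/K$ rate in each of the following cases.

- *One round.* The second term of (5) vanishes. For $b=1$, the bound is at most $420\eta B^2e/(\theta K)$.
- *Few critical visits.* If $\eta^2B^2\sum_r\nu_r\le R/K$, the bound is $\mathcal O(B\sqrt R/(\theta K\sqrt n))$. This is (1) at $q=1$, without logarithms.
- *Bounded margin density.* Suppose that $e=1$ and $\mu_k(|\langle Z,w\rangle-1|\le t)\le At$ for all $k$, $w$ and $t>0$. Each batch is independent of the current iterate, so $\nu_r\le A\eta B^2\tau$. If $\eta\le1/(B\sqrt T)$ and $T\ge(ABK)^2$, the bound is $\mathcal O(B/(\theta K\sqrt n))$ for every $R$.

### 4.2. Matching lower bound

In general, (6) decays only as $1/\sqrt K$. The next theorem shows that the algorithm can attain this slower rate. Set

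$$
\Psi=\frac{\eta^2B^4T}{\theta^2},\qquad L=\log N.
$$

**Theorem 4.2.** *There are absolute constants $C,c>0$ with the following property. Consider hinge-loss FSVM with $b=1$, $\lambda=0$ and $R\ge2$, and suppose that*

$$
K\ge CeL,\qquad B^2\ge CL,\qquad \theta\le\frac1{Ce},\qquad C\le\Psi\le\min\Big\{B^2,\frac{n_R}{L}\Big\}.\tag{7}
$$

*Then, for every $d\ge B^2$ and every initial model of norm $3/4$, there are finitely supported $\mu_1,\dots,\mu_K$ such that*

$$
\mathbb E[\operatorname{gen}_\theta]\ge c\sqrt{\frac\Psi N}=c\,\frac{\eta B^2}{\theta}\sqrt{\frac eK}.
$$

Together with (6), this determines the worst-case error throughout (7), with no logarithmic gap.

For example, take $e=1$, $\theta=1/C$ and $\eta=\theta/(B\sqrt T)$, which is the usual subgradient step size up to a constant. Suppose that $K,B^2\ge CL$ and $2\le R\le n/(B^2L)$. The worst-case error is then $\Theta(B/\sqrt{nK})$, the centralized rate. With one round it is $\mathcal O(B/(K\sqrt n))$. Hence formula (1) with $q\le1$ cannot be extended to the hinge loss when $K\gg L^2$.

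**Proof outline:** Some clients hold randomly labeled data along about $\Psi$ orthogonal directions. After half of the rounds, the global model records the label imbalance in each direction, at a scale much smaller than the margin. The kink reads the sign of this imbalance exactly, and switches on one of two pairs of nearly opposite data points. SGD alternates between the two points of that pair. Their small resultant pushes the coordinate beyond the margin, in the direction of the imbalance.

Averaging clients that are in different phases of this oscillation could destroy it. We therefore add a timer, which makes all clients finish each round in the same phase. The proof is in Appendix B.3.

The next result, proved in Appendix B.4, shows that a lower limit on $\Psi$ is necessary in (7), and that the first term of (5) is needed too.

**Proposition 4.3.** *Consider hinge-loss FSVM with $b=1$ and $\lambda=0$.*

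**(i)** *If $e\le K$ and $\Psi\le1/16$, then $\mathbb E[\operatorname{gen}_\theta]\le0$ for all distributions.*

**(ii)** *Let $R\le K\le e$, $B^2=16n_R$, $\theta=1/(2K)$, $\eta=1/(eB^2)$, $d=4N^2$ and $\overline W^{(0)}=0$. There is a common distribution for the clients with $\mathbb E[\operatorname{gen}_\theta]\ge1/2$. Apart from the factor $105$, the two terms of the sum in (5) contribute at most $8$ and $2\sqrt{K/e}$ here.*

## 5. On the effect of communication

The bound (5) separates two effects. Its first term measures the sampling noise that the rounds add to the global model, and averaging reduces this noise. Its second term measures how the kink amplifies fluctuations already present in the global model. All clients receive the same fluctuations and can amplify them in the same direction, so averaging need not reduce this term. It is absent for $R=1$ and can reach its full order at $R=2$. In the range (7), communicating less often therefore improves the order of the worst-case error only if training is reduced to a single round.

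# Appendices

- Appendix A states the limits of the results.
- Appendix B proves Theorems 3.1, 4.1 and 4.2 and Proposition 4.3, in that order.

## A. Further discussions and future works

Theorem 4.2 uses heterogeneous clients, a nonzero initialization, batch size one and no regularization. We do not know whether it holds for identical clients, for zero initialization, or for $R>n/(\Psi L)$. We make no tightness claim for $q\neq1$. The lower bounds are worst-case statements, and the density condition after Theorem 4.1 describes data on which the algorithm does better.

## B. Proofs

We repeatedly unroll recursions using

$$
\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2},\qquad x,y,z\ge0.\tag{8}
$$

### B.1. Proof of Theorem 3.1

Let $\psi(t)=\min\{1,\max\{0,1-t/\theta\}\}$. It is $1/\theta$-Lipschitz, and $\ell_0(z,w)\le\psi(\langle z,w\rangle)\le\ell_\theta(z,w)$. It therefore suffices to bound the generalization error for the loss $\psi$.

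**Lemma B.1.** *Let $Z_1,\dots,Z_m\in\mathfrak B_d(B)$ be independent, and put*

$$
\operatorname{gap}(w)=\frac1m\sum_j\big(\mathbb E\psi(\langle Z_j,w\rangle)-\psi(\langle Z_j,w\rangle)\big).
$$

*Every random $W\in\mathcal W$, however it depends on the $Z_j$, satisfies $\mathbb E\operatorname{gap}(W)\le42(B/\theta)\sqrt{\operatorname{Var}(W)/m}$.*

*Proof.* Let $w_0=\mathbb EW$ and $M(t)=\sup_{\|w-w_0\|\le t}|\operatorname{gap}(w)-\operatorname{gap}(w_0)|$. Let $\epsilon_j$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives, for a bounded set $\mathcal T\subset\mathbb R^m$ and 1-Lipschitz functions $\varphi_j$ vanishing at zero,

$$
\Big\|\sup_{x\in\mathcal T}\Big|\sum_j\epsilon_j\varphi_j(x_j)\Big|\Big\|_{L^4}\le2\Big\|\sup_{x\in\mathcal T}\Big|\sum_j\epsilon_jx_j\Big|\Big\|_{L^4}.
$$

Symmetrization costs another factor of $2$, and $\mathbb E\|\sum_j\epsilon_jZ_j\|^4\le3m^2B^4$. Hence

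$$
\|M(t)\|_{L^4}\le\frac{4\cdot3^{1/4}Bt}{\theta\sqrt m}.
$$

Let $v^2=\operatorname{Var}(W)$, which we may assume is positive. For $j\ge1$, the event $2^{j-1}v<\|W-w_0\|\le2^jv$ has probability at most $4^{1-j}$. Since $\mathbb E\operatorname{gap}(w_0)=0$, Hölder's inequality gives

$$
\mathbb E\operatorname{gap}(W)\le\frac{4\cdot3^{1/4}Bv}{\theta\sqrt m}\Big(1+\sum_{j\ge1}2^j4^{3(1-j)/4}\Big)\le\frac{42Bv}{\theta\sqrt m}.\qquad\square
$$

Since $\operatorname{Var}(\overline W^{(R)})\le1$, the lemma gives the first entry of the minimum in both parts.

**Part (i).** Fix $I\subseteq[R]$, and let $\mathcal F_I$ be generated by the random inputs of the rounds outside $I$. Run the algorithm twice, with shared inputs outside $I$ and independent inputs in $I$. Let $\Delta_r^2$ be the expected squared distance between the two global models after round $r$. Put $\kappa_1=0$. We claim that

$$
\Delta_r^2\le q^2\Delta_{r-1}^2+\kappa_r^2+\frac{2s^2}K\mathbf 1\{r\in I\}.
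$$

For $r\notin I$, this follows from (3) and convexity. For $r\in I$, condition on the current models $w,w'$. The next expected squared distance equals

$$
\big\|\mathbb E[\overline{\mathcal A}_r(w)-\overline{\mathcal A}_r(w')]\big\|^2+\operatorname{Var}\big(\overline{\mathcal A}_r(w)\big)+\operatorname{Var}\big(\overline{\mathcal A}_r(w')\big).
$$

Convexity and (3) bound the first term, and each variance is at most $s^2/K$. In round 1 we have $w=w'$, so (3) is not needed. This proves the claim, and so

$$
\mathbb E\operatorname{Var}\big(\overline W^{(R)}\mid\mathcal F_I\big)=\frac{\Delta_R^2}2\le\frac{s^2}K\sum_{r\in I}q^{2(R-r)}+\frac{\rho^2}2.
$$

The rounds in $I$ use $N|I|/R$ samples, which have total weight $|I|/R$. Apply Lemma B.1 given $\mathcal F_I$, and then Jensen's inequality. These samples contribute at most

$$
\frac{42B}{\theta\sqrt N}\left(\frac{s}{\sqrt{KR}}\sqrt{|I|\sum_{r\in I}q^{2(R-r)}}+\rho\sqrt{\frac{|I|}{2R}}\right).\tag{9}
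$$

Sort the numbers $q^{R-r}$ as $a_1\ge\dots\ge a_R$. For $0\le j\le\log_2R$, let $I_j$ contain the rounds whose ranks lie in $[2^j,2^{j+1})$. Then

$$
\sum_j\sqrt{|I_j|\sum_{r\in I_j}q^{2(R-r)}}\le\sum_j2^ja_{2^j}\le2Q_R,\qquad\sum_j\sqrt{\frac{|I_j|}{2R}}\le\frac52.
$$

Summing (9) over $j$ proves (4).

**Part (ii).** Define deterministic models by $w_0^*=\overline W^{(0)}$ and $w_r^*=\mathbb E\overline{\mathcal A}_r(w_{r-1}^*)$. Now let $\Delta_r^2=\mathbb E\|\overline W^{(r)}-w_r^*\|^2$. Insert $\overline{\mathcal A}_r(w_{r-1}^*)$ and use Minkowski's inequality. The clients are still independent, so

$$
\Delta_r\le\sqrt{q^2\Delta_{r-1}^2+\kappa_r^2}+\frac s{\sqrt K}.
$$

By (8), $\Delta_R\le\rho+sQ_R/\sqrt K$. Since $\operatorname{Var}(\overline W^{(R)})\le\Delta_R^2$, Lemma B.1 finishes the proof. $\square$

### B.2. Proof of Theorem 4.1

Write $g(z,w)=z\,\mathbf 1\{\langle z,w\rangle<1\}$. If $g(z,w)\ne g(z,w')$, the two margins lie on opposite sides of 1. In that case

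$$
\langle g(z,w)-g(z,w'),w-w'\rangle\le-|\langle z,w\rangle-1|\le0.\tag{10}
$$

Expanding the square and using $2(1-\eta\lambda)\ge1$, we obtain in all cases

$$
\begin{aligned}
&\big\|(1-\eta\lambda)(w-w')+\eta\big(g(z,w)-g(z,w')\big)\big\|^2\\
&\qquad\le(1-\eta\lambda)^2\|w-w'\|^2+\eta^2B^2\,\mathbf 1\{|\langle z,w\rangle-1|\le\eta B^2\}.
\end{aligned}\tag{11}
$$

Average over a batch by convexity, use that projection is 1-Lipschitz, and iterate over a round. This gives (3) with $q=(1-\eta\lambda)^\tau$ and $\kappa_r^2=\eta^2B^2\nu_r$.

It remains to show that $s\le\bar s$. Fix a client and a starting point. Let $\bar g(w)=\mathbb E_{Z\sim\mu_k}g(Z,w)$, and let $w_t^*$ follow (2) with $\bar g$ in place of the batch average. Write $\Delta_t^2=\mathbb E\|w_t-w_t^*\|^2$. By (10),

$$
\Delta_t^2\le\Delta_{t-1}^2+4\eta^2B^2+2\eta(1-\eta\lambda)\,\mathbb E\Big\langle w_{t-1}-w_{t-1}^*,\ \frac1b\sum_{z\in\mathcal B_t}g(z,w_{t-1}^*)-\bar g(w_{t-1}^*)\Big\rangle.
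$$

Given the block and the earlier batches, the conditional mean of the batch average is the average over the $m_t$ points not yet used in this epoch. Their indices are independent of the data, and $w_{t-1}^*$ is deterministic. So that average has mean squared distance at most $B^2/m_t$ from $\bar g(w^*_{t-1})$. Cauchy–Schwarz gives

$$
\Delta_t^2\le\big(\Delta_{t-1}+\eta B/\sqrt{m_t}\big)^2+4\eta^2B^2.
$$

Moreover,

$$
\sum_tm_t^{-1/2}=e\sum_{j=1}^{n_R/b}(jb)^{-1/2}\le2\sqrt{\tau e/b}.
$$

By (8), $\Delta_\tau\le2\eta B\sqrt\tau(1+\sqrt{e/b})$. Thus $s\le\bar s$, and (5) follows from Theorem 3.1.

If $e\le bK$, the two terms of the sum in (5) are at most $4\eta B\sqrt T$ and $\eta B\sqrt T$. Since $T/N=e/(bK)$, this gives (6). $\square$

### B.3. Proof of Theorem 4.2

Put $c_1=10^{-7}$. We choose a large absolute constant $C_0$, and then $C$ large in terms of $C_0$. Constants hidden by $\lesssim$ depend on neither.

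#### Step 1: rescaling

By (7), $\eta B^2=\theta\sqrt{\Psi/T}\le\theta$. We can therefore choose $\beta\in[B/6,B/3]$ such that

$$
\Gamma:=\frac1{\eta\beta^2}\in\mathbb Z+\tfrac12,
$$

and then $\Gamma\ge9/\theta$. Write the data as $\beta z$ and the models as $\eta\beta w$. In these units:

- any point with $\|z\|\le3$ is admissible;
- the model ball has radius $\Lambda=\beta\Gamma$, and the margin parameter is $\Theta=\theta\Gamma\ge9$;
- a visited point *fires*, meaning $w\leftarrow w+z$, exactly when its *slack* $\langle z,w\rangle-\Gamma$ is negative.

We analyze the algorithm without projection. Step 4 shows that, on a good event, it never leaves the ball.

Let $D=\lfloor T/(C_0\Theta)^2\rfloor$, $H=\sqrt{T/D}$ and $\varepsilon_0=2C_0/C$. Since $T/\Theta^2\in[\Psi/6^4,\Psi/3^4]$, the conditions (7) give

$$
\begin{gathered}
D\ge\frac{\Psi}{2\cdot6^4C_0^2}\ge1,\qquad \frac{n_R}D\ge C_0^2L,\qquad H\ge C_0\Theta,\\
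eH\le\varepsilon_0\Gamma,\qquad \sqrt\tau\le\Gamma\sqrt D\le\frac{\Lambda}{C_0}.
\end{gathered}\tag{12}
$$

Also $n_R\ge CL$, so $K$, $\tau$ and $\Gamma$ are all as large as we need.

#### Step 2: the distributions

Take orthonormal vectors $\mathbf a,\mathbf f$ and $\mathbf u_i,\mathbf g_i,\mathbf v_i^+,\mathbf v_i^-$ for $i\in[D]$. Set

$$
K_0=\lfloor K/100\rfloor,\quad r_0=\lfloor R/2\rfloor,\quad \omega=\frac1{100R},\quad\delta=\frac\omega\Lambda,\quad\zeta=\frac{\omega K}{K_0\tau},
$$

$$
\epsilon_f=\frac4{\sqrt\tau},\quad\epsilon_u=\frac1{5H},\quad F=\Gamma+\sqrt\tau,\quad\sigma=\frac{2\Gamma}\Lambda=\frac2\beta.
$$

Let $\sigma_1=\sigma(1+(1+\epsilon_fF)/\Gamma)$ and $\sigma_2=\sigma(1+1/\Gamma)$. Both lie in $[\sigma,2\sigma]$. Parametrize a model as

$$
w=\Big(\frac\Lambda2+\alpha\Big)\mathbf a+\Big(\frac\phi{\epsilon_f}-F\Big)\mathbf f+\sum_i\Big(u_i\mathbf u_i+\Big(\frac\Gamma2+\gamma_i\Big)\mathbf g_i+v_i^+\mathbf v_i^++v_i^-\mathbf v_i^-\Big).
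$$

Initially $\alpha=\phi=v_i^\pm=0$, $\gamma_i=r_0\omega$ and $u_i=1/(4K)$. By (12), this vector has norm at most $3\Lambda/4$. Add a component in one unused direction to make the norm exactly $3\Lambda/4$. We have used $4D+3\le d$ dimensions. After a rotation, this vector is the prescribed initial model.

We use the following points, all of norm at most 3.

| Name | Point | Slack |
|---|---|---|
| signal | $\pm\mathbf u_i$ | $\pm u_i-\Gamma$ |
| clock | $-\zeta\sum_i\mathbf g_i$ | $-\Gamma-\zeta\sum_i(\Gamma/2+\gamma_i)$ |
| latch $(i,\pm)$ | $2\mathbf g_i-\mathbf v_i^\pm\mp\delta\mathbf u_i$ | $2\gamma_i-v_i^\pm\mp\delta u_i$ |
| push $(i,\pm)$ | $\sigma_1\mathbf a+2\mathbf v_i^\pm+\epsilon_f\mathbf f\pm\epsilon_u\mathbf u_i$ | $1+\sigma_1\alpha+2v_i^\pm+\phi\pm\epsilon_uu_i$ |
| return $(i,\pm)$ | $\sigma_2\mathbf a-2\mathbf v_i^\pm$ | $1+\sigma_2\alpha-2v_i^\pm$ |
| lift | $\sigma\mathbf a$ | $\sigma\alpha$ |
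| drag | $-\sigma\mathbf a+\epsilon_f\mathbf f$ | $-2\Gamma-\sigma\alpha+\phi-\epsilon_fF$ |
| reset | $-(\Gamma/F)\mathbf f$ | $-\Gamma\phi/(\epsilon_fF)$ |

There are four kinds of clients.

- $K_0$ *signal clients* are uniform on the $2D$ signal points.
- $K_0$ *clock clients* always see the clock point.
- $K_0$ *engine clients* put mass $1/2$ on lift, $3/8$ on drag, and $1/(48D)$ on each latch, push and return point.
- The remaining *service clients* put mass $1/2$ on reset and $1/(4D)$ on each latch.

The push and return points form the oscillating pairs, and $\phi$ is the timer. Lift and drag keep $\alpha$ near zero.

#### Step 3: two good events

**Engine and service clients.** Within any single epoch, the visited points are i.i.d. Cut the beginning of each epoch into 100 consecutive *windows* of $m=\lfloor n_R/100\rfloor$ steps. The $j$th window of a round ends by step $jn_R/100$.

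Cut each window into $\lfloor m/(2D)\rfloor$ segments of $2D$ steps, ignoring any remainder. A segment is *good for $(i,\pm)$* if its first half contains return $(i,\pm)$ and its second half contains push $(i,\pm)$. For an engine client, this has probability at least $(1-\exp(-1/48))^2>1/2500$.

Define weights $\chi^-=(-1,1,0)$ and $\chi^+=(0,-1,2)$ on (lift, drag, any other point). Each has mean $-1/8$ for an engine client. Put $M=180L$.

Let $\mathcal E_1$ be the event that the following hold in every epoch of every round.

1. Each window of an engine or service client contains every point of that client's support. It also contains at least $m/4$ drag points or reset points, respectively.
2. For each engine client and each $(i,\pm)$, every window has at least $c_1n_R/D$ good segments. Push $(i,\pm)$ occurs at most $n_R/D$ times in the epoch.
3. For each engine client, each of $\chi^+$ and $\chi^-$ sums to at most $M-t/16$ over any $t$ consecutive steps of the epoch.

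By Chernoff's bound and $n_R/D\ge C_0^2L$, each requirement in items 1 and 2 fails with probability at most $N^{-10}$. By Hoeffding's inequality, each requirement in item 3 fails with probability at most

$$
\exp\Big(-\frac{2(M+t/16)^2}{9t}\Big)\le\exp(-M/18)=N^{-10}.
$$

There are $\mathcal O(N^4)$ requirements, so $\mathbb P(\mathcal E_1^c)\le1/N$.

**Signal clients.** Fix $i$. For a signal client $k$ and a round $r$, define the following, omitting the indices when convenient.

- $Y_{k,r}$ is the number of points $+\mathbf u_i$ in the block minus the number of points $-\mathbf u_i$.
- $G_{k,r}$ is the largest absolute value of the running sum of these signs over all visits in the round.
- $X_{k,r}(u)$ is the net change of $u_i$ in the local run started from $u_i=u$. It is an integer and depends on no other coordinate.

Put $\varsigma=e\sqrt{n_R/D}$, so that $R\varsigma^2=eH^2$. We have

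$$
\mathbb E\exp(G/\varsigma)\le4\,\mathbb E\exp\big(|Y|\sqrt{D/n_R}\big)\le8\exp\Big(\frac{n_R}D\big(\cosh\sqrt{D/n_R}-1\big)\Big)\le14.\tag{13}
$$

For the first inequality, bound $G$ by the sum of the $e$ maxima within single epochs. Then use Jensen's inequality and Doob's $L^2$ inequality.

Suppose that $|u|\le H$, and recall that $H\le\Gamma/2$. If $G<\Gamma/2$, every visit fires and $X(u)=eY$. In all cases the coordinate stays in $[-\Gamma-1,\Gamma+1]$, so $|X(u)|\le2\Gamma$. Since $e|Y|\le G$, we get

$$
|X(u)|\le4G,\qquad |X(u)-eY|\le5G\,\mathbf 1\{G\ge\Gamma/2\}\le10G^2/\Gamma.\tag{14}
$$

Write $[u]=u\,\mathbf 1\{|u|\le H\}$ for a real number $u$, and let $\bar u_i^{(r)}$ be the global coordinate after round $r$. Let $\mathcal E_2$ be the event that, for all $i$ and $r$,

$$
\Big|\frac1K\sum_{j\le r}\sum_{k\text{ signal}}X_{k,j}\big([\bar u_i^{(j-1)}]\big)\Big|\le\frac{c_1H}{4000}.\tag{15}
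$$

Reveal the summands round by round, and client by client within each round. By (13), (14) and $\mathbb EY=0$, each conditional mean is $\mathcal O(\varsigma^2/\Gamma)$. The centered summands have conditional moment generating functions at most $\exp(C_1\varsigma^2t^2)$ for $|t|\le1/(C_1\varsigma)$, where $C_1$ is absolute. This is the standard consequence of an exponential moment bound (Vershynin, 2018, Proposition 2.7.1).

Apply Chernoff's bound with $t=\pm\varsigma^{-1}\sqrt{L/(KR)}$, which is allowed because $K\ge CL$. Except with probability $2N^{-10}$, the left side of (15) is

$$
\lesssim\frac{R\varsigma^2}\Gamma+\varsigma\sqrt{\frac{RL}K}\le H\big(\varepsilon_0+C^{-1/2}\big).
$$

For large $C$, a union bound gives $\mathbb P(\mathcal E_2^c)\le1/N$.

#### Step 4: the dynamics on the good event

For each $i$, define a sequence that depends only on the signal clients:

$$
V_{i,0}=\frac1{4K},\qquad V_{i,r}=V_{i,r-1}+\frac1K\sum_{k\text{ signal}}X_{k,r}([V_{i,r-1}]).
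$$

It lies in $\frac1{4K}+\frac1K\mathbb Z$, and hence never in $\frac12\mathbb Z$. Let $\xi_i=\operatorname{sign}V_{i,r_0}$. Let $p=1-2K_0/K\in[0.98,1]$ be the fraction of clients that hold latches.

**Lemma B.2.** *On $\mathcal E_1\cap\mathcal E_2$, the global model after round $r$ satisfies:*

- *(a) $|\alpha|\le3\sigma M$, $-\epsilon_f\le\phi\le1/4$ and $|u_i|\le H/4$;*
- *(b) if $r\le r_0$, then $\gamma_i=(r_0-r)\omega$, $v_i^\pm=0$ and $u_i=V_{i,r}$;*
- *(c) if $r>r_0$, then $\gamma_i=2p-(r-r_0)\omega$, $v_i^{\xi_i}=-p$ and $v_i^{-\xi_i}=0$.*

*Moreover, no iterate leaves the ball, and the final model has $\xi_iu_i>\Theta$ for every $i$.*

*Proof.* We use induction on $r$. The case $r=0$ is clear. Consider round $r\ge1$.

*Clock and timer.* The clock point always fires. A clock client lowers each $\gamma_i$ by $\zeta\tau\le1$, so the clock clients together lower the global $\gamma_i$ by exactly $\omega$.

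In an engine client, $\phi$ increases by $16/\tau$ whenever drag or push fires, and is otherwise constant. Its increase over the round is at most 16.

A service client fires reset until $\phi\le0$, and each firing lowers $\phi$ by $\epsilon_f\Gamma/F\le\epsilon_f$. It needs at most $\lceil\sqrt\tau/16+\tau/(16\Gamma)\rceil\le\tau/10$ firings, which item 1 supplies. It therefore ends with $\phi\in[-\epsilon_f,0]$.

The other clients do not change $\phi$. Its new average is at least $-\epsilon_f$ and at most $0.03/4+0.01\cdot16<1/4$.

*The coordinate $\alpha$.* Only engine clients change it. Since $n_R\ge16M$, item 3 implies that each of $\chi^\pm$ sums to at most zero over a full epoch. Hence each sums to at most zero over the round, and to at most $2M$ over any interval of the round.

While $\alpha<0$, a step lowers $\alpha/\sigma$ by at most $\chi^-$. Consider a time at which $\alpha<0$. If $\alpha$ was nonnegative earlier in the round, summing from the last such time gives $\alpha/\sigma\ge-1-2M$. Otherwise $\alpha/\sigma$ has dropped by at most $2M$ since the round began, and by at most zero if the round has ended. Thus $\alpha\ge-5\sigma M$ throughout, and $\alpha\ge-3\sigma M$ at the end.

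Since $B^2\ge CL$, we have $10\sigma^2M\le0.1$. Together with $\phi\le17$, the lower bound on $\alpha$ shows that drag always fires. Consequently, while $\alpha\ge0$, a step raises $\alpha/\sigma$ by at most $\chi^+$. The same argument gives $\alpha\le5\sigma M$ throughout, and $\alpha\le3\sigma M$ at the end. Averaging preserves these end-of-round bounds.

*Size of the error terms.* Each push point is visited at most $\tau/D$ times per engine client. As long as at most one latch with index $i$ has fired, an engine or service client therefore has

$$
|u_i|\le H/4+\delta+\epsilon_u\tau/D\le H/2.
$$

During that time,

$$
|\sigma_1\alpha|,\ |\sigma_2\alpha|,\ |\epsilon_uu_i|\le0.1,\qquad|\delta u_i|\le\omega.\tag{16}
$$

We show next that a second latch never fires, so (16) holds throughout. Note that (16) makes the slacks of push and return $(i,\pm)$ positive whenever $v_i^\pm=0$.

*Latches.* If $r\le r_0$, engine and service clients start with $\gamma_i\ge\omega$ and $v_i^\pm=0$. No latch, push or return fires. Only signal clients change $u_i$, which proves (b).

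If $r=r_0+1$, the latch slacks start at $\mp\delta V_{i,r_0}$. Only that of latch $(i,\xi_i)$ is negative, and no coordinate with index $i$ changes until this latch is visited. In every engine and service client it fires during the first window. This sets $\gamma_i=2$ and $v_i^{\xi_i}=-1$.

*Oscillation.* After this firing, or from the start of any later round, we have $\gamma_i\ge1.95$ and $v_i^{\xi_i}=v_0$, where $v_0\in\{-1,-p\}$. Call the values $v_0$ and $v_0+2$ *low* and *high*. In both states, both latch slacks are positive. By (16), the slacks of the pair $(i,\xi_i)$ are as follows, up to an error of at most $0.24$.

| State | Push slack | Return slack |
|---|---|---|
| low | $\phi-1$ | $3$ |
| high | $\phi+3$ | $-1$ |

Thus a visited return point fires exactly in the high state, and makes the state low. A visited push point can fire only in the low state, and makes the state high. In the low state it does fire if $\phi\le3/4$, and it does not if $\phi\ge5/4$. No other state is reached.

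During the first $2e$ windows of an engine client, $\phi\le1/4+16/50<3/4$. Each good segment in windows $2,\dots,2e$ therefore contains a firing of push $(i,\xi_i)$. So this point fires between $c_1\tau/D$ and $\tau/D$ times in the round.

The first $50e$ windows contain at least $50em/4\ge\tau/10$ drag points. After them, $\phi\ge1.6-\epsilon_f\ge5/4$, and no push fires. The last window contains the return point. Hence every engine client ends the round in the low state. Service clients never leave that state. Averaging gives (c).

*The coordinate $u_i$.* Its initial value and the latch contribute at most 1 in absolute value. The signal clients contribute at most $c_1H/4000$, by (15). The pushes move it in direction $\xi_i$, by at most $(K_0/K)\epsilon_uT/D\le H/500$ in total. This completes (a).

By the end of round $R$, the pushes have moved the global $u_i$ by at least

$$
(R-r_0)\frac{K_0}K\,\epsilon_u\,\frac{c_1\tau}D\ge\frac{c_1H}{2000}.
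$$

Thus $\xi_iu_i\ge c_1H/4000-1>\Theta$, because $H\ge C_0\Theta$ and $C_0$ is large.

*No projection.* In every local iterate, $|\alpha|\le\beta/20\le\Lambda/20$ and $|\phi|/\epsilon_f\le5\sqrt\tau$. Each of the other $4D$ coordinates is within $2\Gamma$ of its initial value. By (12), the distance to the initial model is at most $\Lambda/20+9\Lambda/C_0\le\Lambda/4$. $\square$

#### Step 5: the signs are correlated with the labels

**Lemma B.3.** *For every $i$,*

$$
\mathbb E\Big[\xi_i\sum_{r\le R}\sum_{k\text{ signal}}Y_{k,r}\Big]\ge\frac1{100}\sqrt{N/D}.
$$

*Proof.* We first show that, for $u\notin\frac12\mathbb Z$,

$$
|X([u])-X(0)|\le2|u|\,\mathbf 1\{G\ge\Gamma/2\}.\tag{17}
$$

The left side vanishes if $|u|>H$ or $G<\Gamma/2$. Otherwise let $j$ be the integer nearest to $u$. Since $\Gamma\in\mathbb Z+\frac12$, the runs from $u$ and $j$ fire at the same steps, so $X(u)=X(j)$. On integers, a step adds $\pm1$ and clips to $[-\Gamma-\frac12,\Gamma+\frac12]$. This map is nondecreasing and 1-Lipschitz. The endpoints of the runs from $j$ and $0$ therefore differ by a number between $0$ and $j$. Hence $|X(j)-X(0)|\le|j|\le2|u|$, which proves (17).

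Let $\Sigma_r=\frac eK\sum_{j\le r}\sum_kY_{k,j}$. The standard deviation of $\Sigma_{r_0}$ is $h=\varsigma\sqrt{K_0r_0}/K$. Put $E=\max_{r\le r_0}\mathbb E|V_{i,r}-\Sigma_r|$, and write

$$
V_{i,r}-\Sigma_r=\frac1{4K}+\frac1K\sum_{j\le r,\,k}\big(X_{k,j}(0)-eY_{k,j}\big)+\frac1K\sum_{j\le r,\,k}\big(X_{k,j}([V_{i,j-1}])-X_{k,j}(0)\big).
$$

The terms of the first sum are independent and symmetric. By (13) and (14), their $L^2$ norms are $\lesssim\varsigma^2/\Gamma\le\varepsilon_0\varsigma$.

For the second sum we use (17). The variable $G_{k,j}$ is independent of $V_{i,j-1}$, and $\mathbb E|V_{i,j-1}|\le h+E$. Moreover, $R\,\mathbb P(G\ge\Gamma/2)\lesssim R\varsigma^2/\Gamma^2\le\varepsilon_0^2$. Altogether,

$$
E\lesssim h/\sqrt{K_0}+\varepsilon_0h+\varepsilon_0^2(h+E).
$$

So $E\le h/8$ when $C$ is large.

The variable $K\Sigma_{r_0}/e$ is a sum of independent symmetric variables in $\{-1,0,1\}$, with total variance at least 1. Therefore $\mathbb E\Sigma_{r_0}^4\le4h^4$, and Hölder's inequality gives $\mathbb E|\Sigma_{r_0}|\ge h/2$. It follows that

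$$
\mathbb E[\xi_i\Sigma_{r_0}]\ge\mathbb E|\Sigma_{r_0}|-2E\ge h/4.
$$

The rounds after $r_0$ are independent of $\xi_i$ and contribute zero. Finally, $K_0\ge K/200$ and $r_0\ge R/3$ give

$$
\frac{Kh}{4e}=\frac14\sqrt{\frac{K_0r_0n_R}D}\ge\frac1{100}\sqrt{\frac ND}.\qquad\square
$$

#### Step 6: the generalization error

On $\mathcal E_1\cap\mathcal E_2$, the projected and unprojected algorithms agree. Lemma B.2 and the table of slacks determine the final loss of every support point.

- Clock and drag have negative margin, so $\ell_0=\ell_\theta=1$.
- Latch, push, return, lift and reset have slack at least $-\max\{2,\Gamma/16\}$. Their margins exceed $\Theta$, so $\ell_0=\ell_\theta=0$.
- The signal point $y\mathbf u_i$ has $\ell_0=\ell_\theta=(1-y\xi_i)/2$.

Define $\operatorname{gen}^*$, on the whole probability space, as the generalization error computed from these loss values. The non-signal clients contribute zero to its expectation, because their losses are fixed functions of the points. A signal client has population risk $1/2$, so its sample $y\mathbf u_i$ contributes $y\xi_i/(2N)$. Summing Lemma B.3 over $i$ gives

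$$
\mathbb E[\operatorname{gen}^*]\ge\frac1{200}\sqrt{D/N}.
$$

Both $\operatorname{gen}_\theta$ and $\operatorname{gen}^*$ lie in $[-1,1]$, and they agree with probability at least $1-2/N$. Therefore

$$
\mathbb E[\operatorname{gen}_\theta]\ge\frac1{200}\sqrt{\frac DN}-\frac4N\ge\frac1{400}\sqrt{\frac DN}.
$$

The first inequality in (12) completes the proof. $\square$

### B.4. Proof of Proposition 4.3

**Part (i).** Replace one training point $Z$ by an independent copy, keeping all the permutations. In the affected local run, each of the $e$ visits to this point increases the distance between the iterates by at most $2\eta B$. By (11), every other step increases the squared distance by at most $\eta^2B^2$. By (8), the two global models at the end of that round are within

$$
\eta B(\sqrt\tau+2e)/K\le3\eta B\sqrt T.
$$

Each later round adds at most $\eta^2B^2\tau$ to their squared distance. The original final model $W$ and the modified one $W'$ thus satisfy $\|W-W'\|\le4\eta B\sqrt T\le\theta/B$. Hence $\ell_0(Z,W')\le\ell_\theta(Z,W)$. The model $W'$ is independent of $Z$ and has the law of $W$. Taking expectations and averaging over the training points proves the claim.

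**Part (ii).** Let every $\mu_k$ be uniform on $B$ times the standard basis vectors. Unseen points keep margin zero, so the population risk is always at least $1-N/d\ge3/4$.

With probability at least $7/8$, the $N$ training points are distinct. Each then fires at all of its $e$ visits, and reaches local margin 1 and global margin $1/K>\theta$. No projection occurs, because every iterate has squared norm at most

$$
\frac{n_R}{B^2}+\frac N{K^2B^2}\le\frac18.
$$

The expected empirical margin risk is therefore at most $1/8$, and $\mathbb E[\operatorname{gen}_\theta]\ge1/2$. The values of the two terms in (5) follow by substituting $q=1$, $\bar s\le1$ and $\nu_r\le\tau$. $\square$
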